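\documentclass[conference, 10pt]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mincut}{mincut}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title{An Exact Min-cut Max-flow Theorem for Deterministic Relay Networks over Rings of Prime-Power Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relay network model of Avestimehr, Diggavi and Tse adds interfering signals in a finite field, and so discards carries. Kim and M\'{e}dard showed that the min-cut of such a network is the largest rank of its system matrix. One use of an acyclic network therefore delivers exactly as many messages as the smallest cut allows. When the channels are linear over a ring such as $\Z/2^k$, linear codes can miss the min-cut by a factor of $k$.

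In this paper, we prove that the exact theorem holds for every acyclic network over a finite ring of prime-power characteristic. One use suffices, there is no error, and the relays only copy digits. Over $\Z/p^k$, the code is found and decoded in polynomial time. The same holds for multiple access and disjoint multicast. Over every other finite ring, some unicast network misses its min-cut at every block length.

Multicast behaves differently. All acyclic networks over a finite ring have block codes that meet the multicast min-cut exactly if and only if the characteristic is prime. One network over $\Z/4$, with a min-cut of two bits, carries precisely $4^L-2^{L-1}$ messages in $L$ uses. In prime-power characteristic, we show that the fraction of messages lost can always be made exponentially small in $L$, with an exponent that depends on the network.

Finally, in prime-power characteristic, we treat link failures known to the destinations, and we give error-free streaming codes of bounded delay for networks with cycles.
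\end{abstract}

\section{Introduction}\label{sec:introduction}

Wireless signals are broadcast, and they add up at the receivers. Avestimehr, Diggavi and Tse \cite{adt} captured both effects in a deterministic model, the ADT model, in which signals are added digit by digit in a finite field. The carries of ordinary addition are dropped. If they are kept, the channel is linear over $\Z/2^k$ rather than over $\F_2$. Channels over such rings also arise from lattice-based physical-layer network coding \cite{fsk}.

Over a field, the theory is exact. Using the framework of \cite{koetter}, Kim and M\'{e}dard \cite[Theorems 2 and 3]{km} showed that the min-cut is the maximum rank of a system matrix, so it is attained in one use of an acyclic network. They extended this to multicast over large fields, to other connections, to link failures and to cycles; see also \cite{keym}. For unicast, routing suffices and can be found in polynomial time \cite{af}\cite{ys1}\cite{giz}. Polynomial-time multicast constructions are given in \cite{ys2}\cite{soma}. All of these codes rely on linear algebra over a field. The polylinking flows of \cite{giz}\cite{fuji} are more general, but they assign rates to nodes and do not by themselves give a code. Reference \cite{cz} studies ring alphabets on wired networks, where the channel imposes no arithmetic.

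For channels over rings, the closest results that we know are those for general deterministic networks \cite{adt}\cite{krv}. With uniform inputs, they show that long random codes achieve every rate strictly below the min-cut. Thus, the asymptotic capacity is known. They do not say whether the min-cut itself is attained, or whether a short code attains it.

In this paper, we determine the finite rings over which the exact theorems of \cite{km} hold for all acyclic networks. The answer depends only on the characteristic.
\begin{enumerate}
\item The unicast min-cut is always attained if and only if the characteristic is a prime power. In that case, one use and routing of digits suffice (Theorems \ref{thm:unicast} and \ref{thm:mixed}).
\item The multicast min-cut is always attained by a block code if and only if the characteristic is prime (Theorem \ref{thm:obstruction}).
\item In prime-power characteristic, a multicast code of length $L$ can deliver all but an exponentially small fraction of the number of messages that the min-cut allows (Theorem \ref{thm:multicast}). The exponent that we obtain is very small, and the code is chosen by a probabilistic argument.
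\end{enumerate}

In place of the system matrix, we use a matroid on the digits of the signals. It is an instance of the generous extension of Berggren, Martin and Samper \cite{bms}. Because of carries, the digits in a basis need not determine the signals. Our main step is to choose weights for which the lightest admissible basis does determine them, one digit at a time. Matroid methods for ADT networks go back to \cite{ys1}\cite{giz}, and reading a group code along a chain of subgroups is classical \cite{ft}. The multicast code also uses exponentially growing delays, in the spirit of \cite{hjvx}, together with tail-biting \cite{mw} and the coalescence of random maps \cite{pw}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:matroid} introduces the matroid. Section \ref{sec:order} turns the min-cut condition into a decoding order. The main theorems are proved in Section \ref{sec:main}. Sections \ref{sec:general}, \ref{sec:failures} and \ref{sec:cycles} deal with other connections, link failures and cycles.

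\section{Network Model}\label{sec:model}

Let $R$ be a finite ring with $1\neq0$. A \emph{network $G$ over $R$} has a finite node set $\m{V}$. Node $V$ transmits $x_V\in X_V$ and receives
\begin{equation}
y_V=\sum_{U\in\m{V}}H_{U,V}(x_U)\in Y_V,
\end{equation}
where $X_V$ and $Y_V$ are finite $R$-modules and the maps $H_{U,V}$ are $R$-linear. ADT networks are the case $R=\F_q$.

The network is \emph{acyclic} if its nodes can be ordered so that $H_{U,V}=0$ unless $U$ precedes $V$. In a \emph{code of length $L$} on an acyclic network, the nodes act in this order. Each computes its word in $X_V^L$ as an arbitrary function of its word in $Y_V^L$ and of its own message, if it has one. A code \emph{delivers} a set of messages if each of them is decoded correctly by every destination.

\begin{definition}
For $\Omega\subseteq\m{V}$, let $G_\Omega$ be the part of the channel that maps $\bigoplus_{U\in\Omega}X_U$ to $\bigoplus_{V\notin\Omega}Y_V$. The \emph{size} of the cut $\Omega$ is $|\im G_\Omega|$. It is an $S$-$T$ cut if $S\in\Omega$ and $T\notin\Omega$.
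\end{definition}

Fix the messages held outside $\Omega$. By induction along the order, the $L$ outputs of $G_\Omega$ determine all signals outside $\Omega$. Hence, the nodes outside $\Omega$ can distinguish at most $|\im G_\Omega|^L$ messages. This is the \emph{cut-set bound}.

Except in Theorems \ref{thm:mixed} and \ref{thm:obstruction}, we assume that \emph{$R$ is local, with residue field $\F_q$}. This covers every ring of characteristic $p^k$, since a network over such a ring is also a network over the local ring $\Z/p^k$. Indeed, it covers all homomorphisms between finite abelian $p$-groups. Every simple $R$-module has $q$ elements, so
\[
\cut(\Omega)=\log_q|\im G_\Omega|
\]
is an integer. Its minimum over $S$-$T$ cuts is $\mincut(S,T)$. Over a field, $\cut(\Omega)$ is the rank of $G_\Omega$.

\begin{example}\label{ex:linear}
Let $R=\Z/p^k$, and consider a line $S\to V\to T$. The first channel is the identity on $R$. The second is multiplication by $p^{k-1}$ on $R^k$. The min-cut is $k$. If $V$ applies an additive map to blocks of length $L$, then $T$ sees a homomorphic image of $R^L$ that is annihilated by $p$. Such a group has at most $p^L$ elements. Thus, no system matrix over $R$ gives a rate above $1$.
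\end{example}

\subsection{Digits as Ports}

For each alphabet $Z$, fix a composition series $Z=Z_0\supset\dots\supset Z_l=0$. Choose coset representatives of $Z_i$ in $Z_{i-1}$, including $0$, and label them by $\F_q$ so that $0$ has label $0$. Each $z\in Z$ is uniquely a sum of one representative from each level. The $l$ labels are the \emph{digits} of $z$. Two elements share their first $i$ digits if and only if their difference lies in $Z_i$. For $\Z/p^k$, we use the base-$p$ digits, least significant first. For direct sums, we concatenate digits.

We give each digit a \emph{port}. The digits of $x_V$ form the output ports $O(V)$, and those of $y_V$ form the input ports $I(V)$. Each of these ordered sets is called a \emph{chain}, and $\pos(e)$ is the position of port $e$ in its chain. Let $\m{P}$ be the set of all ports, $n=|\m{P}|$, and $O$ the set of all output ports. A vector $x\in X=\bigoplus_V X_V$ determines a digit $x[e]$ at every port $e$. In general, $x[e]$ is not a linear function of the transmitted digits.

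A \emph{routing code} is a code of length one in which each output port carries either $0$ or a copy of one fixed digit available at its node.

\subsection{A Standard Form}

\begin{definition}
A network with source $S$ and destinations $T_1,\dots,T_N$ is \emph{standard of rate $h$} if $Y_S=0$ and $|O(S)|=h$, and if $X_{T_j}=0$ and $|I(T_j)|=\mincut(S,T_j)=h$ for all $j$. Its other nodes are \emph{relays}.
\end{definition}

All connections in this paper reduce to this form. Let $r$ and $d^1,\dots,d^N$ be nonnegative integer vectors indexed by $\m{V}$, each with sum $h$. We call them the supply and the demands, and write $r(\Omega)=\sum_{V\in\Omega}r_V$. Suppose that
\begin{equation}\label{eq:supply}
\cut(\Omega)\ge r(\Omega)-d^j(\Omega)\quad\text{for all $\Omega\subseteq\m{V}$ and all $j$.}
\end{equation}
Add a super-source $S^*$ with a private link of $r_V$ digits to each $V$. For each $j$, add a super-destination $T_j^*$ with a private link of $d^j_V$ digits from each $V$. An $S^*$-$T_j^*$ cut that meets $\m{V}$ in $\Omega$ has value at least $\cut(\Omega)+r(\m{V}\setminus\Omega)+d^j(\Omega)\ge h$. Hence, the enlarged network is standard of rate $h$, and it is acyclic if $G$ is. A code on it is a code on $G$ in which, per use, $V$ holds $r_V$ message digits and computes the $d_V^j$ digits that it would send to $T_j^*$.

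For multicast at rate $h$, we put the whole supply at $S$ and the whole of $d^j$ at $T_j$. Then (\ref{eq:supply}) says that $\mincut(S,T_j)\ge h$ for all $j$.

\section{Matroid Formulation}\label{sec:matroid}

This section and the next do not assume acyclicity. They use three classical results, all of which can be found in \cite{schrijver}.
\begin{itemize}
\item \emph{Edmonds' theorem.} Let $f$ be a nondecreasing, integer-valued submodular set function with $f(\emptyset)=0$. The sets $J$ such that $|J'|\le f(J')$ for all $J'\subseteq J$ are the independent sets of a matroid. A set $A$ has rank $\min_{J'\subseteq A}(f(J')+|A\setminus J'|)$.
\item \emph{Rado's theorem.} A finite family of sets in a matroid has an independent system of distinct representatives if, for all $k$, every union of $k$ members has rank at least $k$.
\item \emph{Weight splitting} \cite{frank}. If $J$ is a common basis of two matroids with minimum weight under $\omega$, then $\omega=\omega_1+\omega_2$, where $J$ is a minimum-weight basis of the $i$-th matroid under $\omega_i$.
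\end{itemize}

A set $A\subseteq\m{P}$ is \emph{initial} if it meets every chain in a prefix. For such a set, define
\begin{align*}
K(A)&=\{x\in X: x[e]=0\text{ for all }e\in A\},\\
\rho(A)&=\log_q|X/K(A)|.
\end{align*}
The set $K(A)$ is an intersection of preimages of submodules, so it is a submodule. Two vectors have the same digits on $A$ if and only if their difference is in $K(A)$.

If $A$ and $A+e$ are initial, then $K(A)/K(A+e)$ embeds in a simple module. Thus, adding a port increases $\rho$ by $0$ or $1$. Also, $K(A\cup A')=K(A)\cap K(A')$ and $K(A\cap A')\supseteq K(A)+K(A')$, so $\rho$ is submodular. Finally, for a set $W$ of nodes, $K(O(W)\cup I(W))$ is the kernel of $G_{\m{V}\setminus W}$. Therefore,
\begin{equation}\label{eq:rhocut}
\rho(O(W)\cup I(W))=|O(W)|+\cut(\m{V}\setminus W).
\end{equation}

\begin{lemma}\label{lem:matroid}
The sets $J\subseteq\m{P}$ with $|J\cap A|\le\rho(A)$ for all initial $A$ are the independent sets of a matroid. An initial set $A$ has rank $\rho(A)$. In particular, every basis has $|O|$ elements.
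\end{lemma}
\begin{IEEEproof}
Let $\overline{J}$ be the smallest initial set containing $J$, and put $f(J)=\rho(\overline J)$. Since $\overline{J\cup J'}=\overline J\cup\overline{J'}$ and $\overline{J\cap J'}\subseteq\overline J\cap\overline{J'}$, the function $f$ is submodular. Edmonds' theorem gives the stated matroid. If $A$ is initial and $J'\subseteq A$, then $f(J')+|A\setminus J'|\ge\rho(A)$, because each port increases $\rho$ by at most one. Equality holds for $J'=A$.
\end{IEEEproof}

Fix a basis $B$. An initial set $A$ is \emph{tight} if $|B\cap A|=\rho(A)$. The sets $\emptyset$ and $\m{P}$ are tight, and by submodularity so are unions and intersections of tight sets. Let $A(e)$ be the smallest tight set containing $e$, and put
\[
D(e)=\begin{cases}\{e\}&\text{if $e\in B$,}\\ B\cap A(e)&\text{otherwise.}\end{cases}
\]
For $e\notin B$ and $b\in B$, the set $B-b+e$ is dependent exactly when some tight set contains $e$ but not $b$. Hence,
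\begin{equation}\label{eq:exchange}
B-b+e\text{ is a basis}\iff b\in D(e).
\end{equation}

\begin{example}
Let $y=x_1+x_2$ over $\Z/4$. The two digits of $y$ and the most significant digits of $x_1$ and $x_2$ form a basis. These digits do not distinguish $(x_1,x_2)=(0,1)$ from $(1,0)$. If we take the least significant digit of $x_1$ instead, then the four digits determine both inputs.
\end{example}

\begin{definition}
A basis $B$ is \emph{low} if there are no ports $e\notin B$ and $b\in B$ in the same chain, with $e$ before $b$, such that $B-b+e$ is a basis.
\end{definition}

\begin{lemma}\label{lem:low}
If $B$ is low, then $x\mapsto(x[b])_{b\in B}$ is a bijection from $X$ to $\F_q^B$. Moreover, each digit $x[e]$ is a function of the digits $x[b]$, $b\in D(e)$.
\end{lemma}
\begin{IEEEproof}
We first show that, for tight sets $A_0\subsetneq A$, there is a port $e\in A\setminus A_0$ such that $A_0+e$ is tight. Let $A'$ be a minimal tight set with $A_0\subsetneq A'\subseteq A$. If $A'\setminus A_0$ misses $B$, then $\rho(A')=\rho(A_0)$, and any $e\in A'\setminus A_0$ with $A_0+e$ initial will do.

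Otherwise, take $b\in B\cap(A'\setminus A_0)$. Let $e$ be the first port of its chain outside $A_0$; it lies in $A'$. Suppose that $e\notin B$. By minimality, $A'=A_0\cup A(e)$, so $b\in D(e)$. By (\ref{eq:exchange}), this contradicts the assumption that $B$ is low. Thus, $e\in B$. Now $|B\cap(A_0+e)|=\rho(A_0)+1\ge\rho(A_0+e)$, so $A_0+e$ is tight.

Consequently, any tight set $A$ can be built from $\emptyset$ one port at a time, through tight sets. When the added port is outside $B$, the value of $\rho$ does not change. Neither does the submodule $K$, so the new digit is determined by the earlier ones. Hence, the digits on $B\cap A$ determine those on $A$. Taking $A=A(e)$ proves the second claim. Taking $A=\m{P}$ proves injectivity, and $|X|=q^{|B|}$ gives bijectivity.
\end{IEEEproof}

\section{From Min-cut to a Decoding Order}\label{sec:order}

Consider a standard network of rate $h$, and fix one destination $T$. We delete the other destinations, which transmit nothing.

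The destination will know one equation for each output port of a relay, and one for each of its own input ports. Let $\m{Q}$ be the set of these ports, so $|\m{Q}|=|O|$. For an output port $o$ of a relay $V$, put $\Gamma(o)=\{o\}\cup I(V)$. For $c\in I(T)$, put $\Gamma(c)=\{c\}$. An \emph{assignment} is an injective map $\mu$ on $\m{Q}$ such that $\mu(c)\in\Gamma(c)$ for all $c$ and $\mu(\m{Q})$ is a basis. Equation $c$ will be solved for the digit at $\mu(c)$.

Number the pairs $(o,i)$ of an output port and an input port of the same relay by $k(o,i)=0,\dots,m-1$. Define weights $\delta(c,c)=0$ and
\begin{equation}\label{eq:weights}
\delta(o,i)=2^m\bigl(n+\pos(i)-\pos(o)\bigr)+2^{k(o,i)}.
\end{equation}
The weight $\delta(o,i)$ is a positive integer. It strictly increases with $\pos(i)$ and strictly decreases with $\pos(o)$. We use the same weights for all destinations, with $n$ counted before any deletion. The weight of $\mu$ is $\sum_c\delta(c,\mu(c))$.

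\begin{lemma}\label{lem:assignment}
There is a unique assignment $\mu$ of minimum weight, and its basis $B=\mu(\m{Q})$ is low.
\end{lemma}
\begin{IEEEproof}
Let $\m{Q}'\subseteq\m{Q}$. Let $W$ consist of $T$ and the relays that own a port of $\m{Q}'$. By (\ref{eq:rhocut}) and Lemma \ref{lem:matroid}, the set $O(W)\cup I(W)$ has rank at least $|O(W)|+h$. Exactly $|O(W)|+h-|\m{Q}'|$ of its ports lie outside $\bigcup_{c\in\m{Q}'}\Gamma(c)$. This union therefore has rank at least $|\m{Q}'|$, and Rado's theorem gives an assignment.

The weight of an assignment modulo $2^m$ identifies the pairs $(o,i)$ that it uses, and these determine it. Thus, the minimizer is unique.

Suppose that $e\notin B$ precedes $b\in B$ in a chain and that $B-b+e$ is a basis. The chain belongs to a relay $V$, since $B$ misses $O(S)$ and contains $I(T)$. If the chain is $I(V)$, then $b=\mu(o)$ for some $o$. Redefining $\mu(o)=e$ lowers the weight. If the chain is $O(V)$, then $\mu(b)=b$ and $\mu(e)=i$ for some $i\in I(V)$. Redefining $\mu(e)=e$ and $\mu(b)=i$ lowers the weight. Both new maps have image $B-b+e$, so both contradict minimality.
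\end{IEEEproof}

\begin{lemma}[Decoding Order]\label{lem:order}
For $\mu$ and $B$ as in Lemma \ref{lem:assignment}, there is a real function $\phi$ on $B$ with the following property. If $b=\mu(c)$, $e\in\Gamma(c)\setminus\{b\}$ and $b'\in D(e)$, then
\begin{equation}\label{eq:order}
\phi(b')-\delta(c,e)<\phi(b)-\delta(c,b).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define two matroids on the pairs $(c,e)$ with $e\in\Gamma(c)$. A set is independent in the first if its first coordinates are distinct. It is independent in the second if its second coordinates are distinct and independent in the sense of Lemma \ref{lem:matroid}. The common bases are the assignments. Let $J$ be the one given by $\mu$, and let $f_b\in J$ be the pair with second coordinate $b$.

Obtain $\omega$ from $\delta$ by adding $1/(|O|+1)$ on each pair of $J$. Since $\delta$ is integral and $J$ is its unique minimizer, $J$ also minimizes $\omega$. Take a weight splitting $\omega=\omega_1+\omega_2$, and set $\phi(b)=\omega_2(f_b)$.

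Let $f=(c,e)$, which is not in $J$. The set $J-f_b+f$ is a basis of the first matroid, so $\omega_1(f_b)\le\omega_1(f)$. The set $J-f_{b'}+f$ is a basis of the second: this is immediate if $e\in B$, and follows from (\ref{eq:exchange}) otherwise. So $\phi(b')\le\omega_2(f)$. Therefore,
\begin{align*}
\phi(b')-\delta(f)&\le\omega_2(f)-\omega(f)=-\omega_1(f)\\
&\le-\omega_1(f_b)=\phi(b)-\omega(f_b),
\end{align*}
and $\omega(f_b)>\delta(f_b)$ completes the proof.
\end{IEEEproof}

\section{Min-cut Max-flow Theorem}\label{sec:main}

We now use the decoding order to construct codes, first for one destination and then for several. In each case, we also show where exactness ends.

\subsection{Unicast}

\begin{lemma}\label{lem:routing}
In an acyclic standard network with one destination, some routing code makes the map $X_S\to Y_T$ a bijection.

Suppose also that $R=\Z/p^k$, the alphabets are given as products of cyclic groups, and the channels are given by integer matrices. Then the code can be found, and the bijection inverted, in deterministic polynomial time.
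\end{lemma}
\begin{IEEEproof}
Take $\mu$, $B$ and $\phi$ from Section \ref{sec:order}. Let each relay port $o$ carry $0$ if $\mu(o)=o$, and a copy of the digit at $\mu(o)$ otherwise.

The destination finds the digits $x[b]$, $b\in B$, in increasing order of $\phi$. If $b\in I(T)$, the digit is observed. If $b$ is an output port, the digit is $0$. Otherwise, $b=\mu(o)$ for some $o\neq b$, and $x[b]=x[o]$. By Lemma \ref{lem:low}, $x[o]$ is a function of the digits on $D(o)$. These are already known, because (\ref{eq:order}) with $c=e=o$ gives $\phi(b')<\phi(b)$ for all $b'\in D(o)$. The digits on $B$ then determine $x$, and in particular $x_S$. As $|X_S|=|Y_T|$, the map is a bijection.

For the second claim, prescribing the digits on an initial set amounts to a system of linear congruences. Smith normal forms, which are computable in polynomial time \cite{kb}, give $\rho(A)$ and each determined digit in the proof of Lemma \ref{lem:low}. To test whether $J$ is independent, we minimize the submodular function $\rho(A)-|J\cap A|$ over the lattice of initial sets. For $J=B$, its smallest minimizer containing $e$ is $A(e)$. Finding $\mu$ and $\phi$ is a weighted matroid intersection problem with weights of polynomial bit length. Both optimization problems have deterministic polynomial-time algorithms \cite{schrijver}\cite{frank}.
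\end{IEEEproof}

\begin{theorem}[Min-cut Max-flow Theorem]\label{thm:unicast}
Let $G$ be an acyclic network over a finite local ring with residue field $\F_q$. For a positive integer $h$, these statements are equivalent.
\begin{enumerate}
\item For some $L$, a code of length $L$ delivers $q^{hL}$ messages from $S$ to $T$.
\item $\mincut(S,T)\ge h$.
\item A routing code delivers $q^h$ messages from $S$ to $T$ in one use of the network.
\end{enumerate}
Over $\Z/p^k$, with input as in Lemma \ref{lem:routing}, the routing code is found and decoded in deterministic polynomial time.
\end{theorem}
\begin{IEEEproof}
Statement 3) implies 1), and 1) implies 2) by the cut-set bound. Given 2), pass to the standard form and apply Lemma \ref{lem:routing}.
\end{IEEEproof}

For $R=\F_q$, with coordinates as digits, a routing code is linear and its $h\times h$ system matrix is invertible. This special case is \cite[Theorems 2 and 3]{km}.

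The hypothesis on the ring cannot be weakened beyond prime-power characteristic. To see this, we use a wired network of a shape that also appears in \cite{cjyz}.

\begin{theorem}\label{thm:mixed}
Let $R$ be a finite ring whose characteristic is not a prime power. There is an acyclic unicast network over $R$ in which no code of any length meets the cut-set bound.
\end{theorem}
\begin{IEEEproof}
Write $R=R_1\times R_2$, where the orders $a=|R_1|$ and $b=|R_2|$ are coprime and $1<a<b$. Take private links $S\to V_1$ and $V_2\to T$ with alphabet $R_1$. Take private links $S\to V_2$, $V_2\to V_1$ and $V_1\to T$ with alphabet $R_2$. The four cuts have sizes $ab$, $b^2$, $a^2b$ and $ab$.

A code with $(ab)^L$ messages uses every source word. Since $a^L$ does not divide $b^L$, the map $R_2^L\to R_1^L$ that $V_2$ applies toward $T$ has a fiber with more than $(b/a)^L$ elements. More than $b^L$ messages then agree on the link $V_2\to T$, and the link $V_1\to T$ cannot separate them.
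\end{IEEEproof}

\subsection{Multicast}

Over a field, a large enough extension serves all destinations at once \cite[Theorem 5]{km}. With carries, no block length need suffice. The obstruction is the Frobenius congruence, used here as in the dilation theorem for tilings \cite{tijdeman}.

\begin{theorem}[Exact Multicast]\label{thm:obstruction}
Let $R$ be a finite ring.
\begin{enumerate}
\item Every acyclic multicast network over $R$ has a code of some length that meets the cut-set bound if and only if $R$ has prime characteristic.
\item If $R$ has characteristic $p^k$ with $k\ge2$, there is an acyclic network with five nodes and two destinations, each with minimum cut size $|R|$, in which a code of length $L$ delivers at most
\[
|R|^L\left(1-\frac{1}{2\,(|pR|^{(p-1)L}+1)}\right)
\]
messages.
\item For $R=\Z/4$, the largest number of messages in that network is $4^L-2^{L-1}$, for every $L\ge1$.
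\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We start with 2). The source has private links to relays $V_1$ and $V_2$, with alphabets $R/pR$ and $pR$. The relays transmit $x_1,x_2\in R$, and the destinations receive
\[
y_{T_1}=x_1+x_2,\qquad y_{T_2}=x_1+px_2.
\]
For either destination, the smallest cuts have the other destination on the source side, and we omit it from the notation. The cuts $\{S\}$ and $\{S,V_1,V_2\}$ have size $|R|$. The cut $\{S,V_1\}$ has size $|pR||R|$, and $\{S,V_2\}$ has size at least $|R/pR||pR|=|R|$.

Suppose that relay maps $f_1$ and $f_2$ deliver $|R|^L-\Delta$ messages. In the integral group ring of the additive group $R^L$, put
\[
\alpha=\sum_u[f_1(u)],\quad\beta=\sum_v[f_2(v)],\quad\beta'=\sum_v[pf_2(v)],
\]
where $u\in(R/pR)^L$ and $v\in(pR)^L$. Let $\Theta$ be the sum of all group elements. Each of $\alpha\beta$ and $\alpha\beta'$ has nonnegative coefficients with sum $|R|^L$, of which at most $\Delta$ are zero. Hence, $E_1=\alpha\beta-\Theta$ and $E_2=\alpha\beta'-\Theta$ have $\ell_1$ norm at most $2\Delta$.

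Modulo $p$, we have $\beta'\equiv\beta^p$ and $\Theta\beta=|pR|^L\Theta\equiv0$. Thus,
\[
\Theta+E_2\equiv(\Theta+E_1)\beta^{p-1}\equiv E_1\beta^{p-1}\pmod p.
\]
Every coefficient of $E_1\beta^{p-1}-E_2$ is therefore nonzero. Taking $\ell_1$ norms gives $|R|^L\le2\Delta(|pR|^{(p-1)L}+1)$, which is 2).

For 3), this inequality gives $2\Delta\ge4^L/(2^L+1)>2^L-1$, so $\Delta\ge2^{L-1}$. To attain the bound, regard $u$ and $v$ as words in $\{0,1\}^L$, indexed modulo $L$. At position $t$, the relays send $u_t+2u_{t+1}$ and $v_t$. Destination $T_2$ reads $u$ from its first digits, and then finds $v$. Destination $T_1$ sees the digits $u_t\oplus v_t$ and $u_{t+1}\oplus u_tv_t$. If $u_t\oplus v_t=1$ for some $t$, then $u_tv_t=0$. This reveals $u_{t+1}$, hence $v_{t+1}$, hence $u_{t+2}$, and so on around the cycle. Otherwise $u=v$, and $T_1$ learns $u$ up to complement. It suffices to discard the $2^{L-1}$ pairs with $u=v$ and $u_1=1$.

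In 1), necessity follows from 2) and Theorem \ref{thm:mixed}. Sufficiency is the argument of \cite{koetter}\cite{km}. In characteristic $p$, the network is linear over $\F_p$. By Theorem \ref{thm:unicast}, the determinant of each destination's system matrix is a nonzero polynomial in the coding coefficients. Their product is nonzero at some point over a large field $\F_{p^L}$, and this point gives a code of length $L$.
\end{IEEEproof}

In the code above, the decoder eventually meets a position at which it needs no knowledge of the past. We now produce this behavior in every network.

\begin{lemma}\label{lem:block}
For each acyclic standard network of rate $h$, there is a constant $\theta>0$ with the following property. For all large $L$, there are relay maps of length $L$ and a set $\m{G}\subseteq X_S^L$ with $|\m{G}|\ge(1-2^{-\theta L})q^{hL}$, such that each destination recovers each word of $\m{G}$ in $O(L)$ steps.
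\end{lemma}
\begin{IEEEproof}
Apply Section \ref{sec:order} to each destination. Let $\Phi$ be an integer that bounds $\max\phi-\min\phi$ for all of them. Fix an integer $a>\Phi+\max\delta$, and put $\kappa=(|\m{V}|+2)a$. Write $x_t\in X$ for the vector transmitted at time $t$, and $y_{V,t}$ for what $V$ receives. For $o\in O(V)$, relay $V$ sends
\begin{equation}\label{eq:relay}
\begin{split}
x_t[o]={}&\sum_{i\in I(V)}x_{t-\delta(o,i)}[i]\\
&+g_{o,t}(y_{V,t-\kappa},\dots,y_{V,t-a}),
\end{split}
\end{equation}
with addition in $\F_q$ and times modulo $L$. The $g_{o,t}$, $1\le t\le L$, are independent, uniformly random functions with values in $\F_q$.

Fix a destination $T$, with its $\mu$, $B$ and $\phi$, and fix a word $w\in Y_T^L$. Extend $g$ and $w$ periodically to all integer times. By acyclicity, the source words that produce $w$ correspond to the $L$-periodic sequences $(x_t)$ that satisfy (\ref{eq:relay}) and
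\begin{equation}\label{eq:observe}
x_t[c]=w_t[c]\quad\text{for $c\in I(T)$.}
\end{equation}
There is one equation for each $(c,t)\in\m{Q}\times\Z$.

\emph{Step 1: The equations form a finite-state recursion.} By Lemma \ref{lem:low}, a sequence $(x_t)$ is the same as a free choice of the digits $x_t[b]$, $b\in B$. Give such a digit the \emph{stamp} $t+\phi(b)$. The \emph{pivot} of equation $(c,t)$ is the digit at port $\mu(c)$ and time $t-\delta(c,\mu(c))$. Each digit on $B$ is the pivot of exactly one equation, in which it has coefficient $\pm1$.

Every other term of that equation is a function of digits on $B$ with strictly smaller stamps. For the linear terms, this follows from Lemma \ref{lem:low} and (\ref{eq:order}). For the arguments of $g_{o,t}$, it follows from the choice of $a$. The stamps involved differ by less than $\Lambda=\kappa+a$.

Let \emph{round} $s$ consist of the digits with stamps in $[s,s+1)$, together with their equations. It contains one digit for each $b\in B$. Let the \emph{state} $\sigma_s$ be the list of digits in rounds $s-\Lambda+1,\dots,s$. Solved in order of stamps, the equations of round $s$ say exactly that $\sigma_s=\Psi_s(\sigma_{s-1})$. The map $\Psi_s$ depends only on $w$ and on the functions $g_{o,t}$ of that round. Hence, $\Psi_1,\dots,\Psi_L$ are independent and $\Psi_{s+L}=\Psi_s$. The $L$-periodic solutions correspond to the fixed points of
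\[
\Psi=\Psi_L\circ\dots\circ\Psi_1 .
\]

\emph{Step 2: Any two states can be merged.} Let $\ell=3\kappa$. We claim that, given two states after round $s$, some choice of the functions $g_{o,t}$ in rounds $s+1,\dots,s+\ell$ takes them to the same state. In this step, we do not require $g$ to be periodic.

Fill the rounds before each of the two states with zeros, and run the recursion forward with all $g_{o,t}=0$. This gives sequences $x$ and $x'$ that satisfy the equations of all rounds after $s$. Let $t_1$ be the least integer with $t_1+\min\phi\ge s+1$. For each relay $V$, let $\tau_V$ be the first time $t\ge t_1$ at which $V$ receives different signals under $x$ and $x'$, or $\infty$ if there is none. Among the $|\m{V}|+1$ consecutive intervals of length $a$ that start at $t_1$, one contains no $\tau_V$. Call it $[t_0-a,t_0)$, and define
\[
x''_t=\begin{cases}x'_t&\text{if $t<t_0$,}\\ x_t&\text{if $t\ge t_0$.}\end{cases}
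\]
This sequence agrees with $x'$ up to round $s$. In later rounds, it satisfies (\ref{eq:observe}), which involves a single time. It also satisfies (\ref{eq:relay}) for $t<t_0$, since that equation involves no time after $t$.

Suppose that $x''$ violates (\ref{eq:relay}) at $(o,t)$, where $t\ge t_0$ and $o\in O(V)$. Since $x$ satisfies this equation and all delays $\delta$ are below $a$, we have $t<t_0+a$, and $V$ receives different signals under $x$ and $x'$ at some time in $[t_0-a,t_0)$. So $\tau_V<t_0$, and therefore $\tau_V<t_0-a$. As $t_0\le t_1+(|\m{V}|+1)a$, we obtain
\[
t-\kappa<t_1\le\tau_V<t-a.
\]
Thus, $g_{o,t}$ has different arguments under $x$ and $x''$. We change its value at the latter argument so that $x''$ satisfies the equation. This affects neither $x$ nor any other equation.

After all such changes, $x$ and $x''$ are the trajectories of the two given states. They agree from time $t_0$ on. Every digit of the state after round $s+\ell$ has time at least $s+\ell-\Lambda+1-\max\phi$, which is at least $t_0$. This proves the claim.

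\emph{Step 3: Most words have a unique preimage.} The number of functions $g_{o,t}$ in $\ell$ rounds, and the sizes of their domains, do not depend on $L$. Hence, within rounds $1,\dots,L$, the choice in Step 2 has probability at least some $\gamma>0$ that is independent of $L$ and $w$. Disjoint groups of rounds are independent, and merged states stay merged. A union bound over pairs of states gives
\[
\Pr[\Psi\text{ is not constant}]\le\epsilon_L:=q^{2n\Lambda}(1-\gamma)^{\lfloor L/\ell\rfloor}.
\]

Call $w$ \emph{good} for $T$ if $\Psi$ is constant. A constant map has exactly one fixed point, so exactly one source word produces a good $w$. The destination finds it by running the recursion twice around the cycle, from any state.

By averaging, we can fix $g$ so that the fractions of words that are not good, summed over the $N$ destinations, total at most $N\epsilon_L$. Let $\m{G}$ be the set of source words that produce a good word at every destination. For each destination, good words and their preimages are equal in number, and $|X_S^L|=|Y_T^L|=q^{hL}$. Hence, $|\m{G}|\ge(1-N\epsilon_L)q^{hL}$.
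\end{IEEEproof}

\begin{theorem}[Single Multicast Theorem]\label{thm:multicast}
Let $G$ be an acyclic network over a finite local ring with residue field $\F_q$, and let $h=\min_j\mincut(S,T_j)$. There is a constant $\theta>0$, depending on the network, such that for all large $L$ a code of length $L$ delivers at least
\[
(1-2^{-\theta L})\,q^{hL}
\]
messages to all of $T_1,\dots,T_N$.
\end{theorem}
\begin{IEEEproof}
The case $h=0$ is trivial. Otherwise, pass to the standard form, and use the set $\m{G}$ of Lemma \ref{lem:block} as the codebook.
\end{IEEEproof}

By Theorem \ref{thm:obstruction}, the lost fraction cannot in general decay faster than exponentially.

\section{Extensions to other connections}\label{sec:general}

We next consider the other connections for which \cite{km} characterizes solvability over a field. Throughout, $G$ is an acyclic network over a finite local ring, and rates are integers, in digits per use. We call a set of connections \emph{almost solvable} if, for some $\theta>0$ and all large $L$, a code of length $L$ has exactly the given rates and has error probability at most $2^{-\theta L}$ for independent uniform messages.

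\begin{theorem}[Multiple Multicast Theorem]\label{thm:multiple}
Let each node $V$ hold a message of rate $r_V$, and let $T_1,\dots,T_N$ each want all messages. If $\cut(\Omega)\ge r(\Omega)$ for every $\Omega$ that omits some $T_j$, then the connections are almost solvable. For $N=1$, this condition is necessary and sufficient for a routing code to deliver all messages in one use.
\end{theorem}
\begin{IEEEproof}
Put $h=r(\m{V})$, and place the whole of $d^j$ at $T_j$. The hypothesis is then (\ref{eq:supply}). Apply Lemma \ref{lem:block}; an error can occur only if the tuple of messages is outside $\m{G}$. For $N=1$, apply Lemma \ref{lem:routing} and the cut-set bound.
\end{IEEEproof}

\begin{theorem}[Disjoint Multicast Theorem]\label{thm:disjoint}
Let $S$ hold a separate message of rate $d_V$ for each node $V$. All messages can be delivered in one use, with routing at every node other than $S$, if and only if $\cut(\Omega)\ge d(\m{V}\setminus\Omega)$ for every $\Omega$ containing $S$.
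\end{theorem}
\begin{IEEEproof}
Necessity is the cut-set bound. For sufficiency, place a supply of $h=d(\m{V})$ at $S$, and take $d$ as the only demand. By Lemma \ref{lem:routing}, the $h$ digits supplied at $S$ are mapped bijectively to the digits computed by the destinations. The source applies the inverse bijection to its tuple of messages.
\end{IEEEproof}

Over $\Z/p^k$, Lemma \ref{lem:routing} also shows that the one-use codes in these two theorems are constructed and operated in polynomial time.

\begin{theorem}[Two-level Multicast Theorem]\label{thm:twolevel}
Assume the condition of Theorem \ref{thm:disjoint}. Let further destinations $T_1,\dots,T_N$ want all messages, with $\mincut(S,T_j)\ge d(\m{V})$ for each $j$. Then the connections are almost solvable.
\end{theorem}
\begin{IEEEproof}
Use the demand $d^0=d$, together with a demand of $h=d(\m{V})$ at each $T_j$, and apply Lemma \ref{lem:block}. The words of $\m{G}$ produce distinct words at $T_0^*$. Thus, all but a $2^{-\theta L}$ fraction of message tuples are produced there by a word of $\m{G}$. The source sends that word. Each node $V$ then computes its own message. Each $T_j$ recovers the source word, and from it the whole tuple.
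\end{IEEEproof}

\section{Network with Link Failures}\label{sec:failures}

A \emph{failure pattern} $f$ replaces the maps $H_{U,V}$ by other $R$-linear maps on the same alphabets, for instance by setting some entries to zero. We assume that the resulting network $G_f$ is acyclic, that $f$ is fixed during a block, and that the destinations know $f$. As in \cite{koetter}\cite{km}, a code is \emph{static} if the source and the relays do not depend on $f$.

\begin{theorem}[Static Solution]\label{thm:static}
Let $R$ be a finite local ring with residue field $\F_q$, and let $h$ be a positive integer. Let $\m{F}$ be the set of patterns $f$ such that $\mincut(S,T_j)\ge h$ in $G_f$ for all $j$. For some $\theta>0$ and all large $L$, one static code delivers at least $(1-2^{-\theta L})q^{hL}$ messages under every $f\in\m{F}$.
\end{theorem}
\begin{IEEEproof}
The set $\m{F}$ is finite. The random code (\ref{eq:relay}) depends on the channel only through the bound $\Phi$. Choose $\Phi$ large enough for all pairs $(f,T_j)$, and treat each pair as a destination in the proof of Lemma \ref{lem:block}. The lost fraction is at most $N|\m{F}|\epsilon_L$.
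\end{IEEEproof}

\section{Network with Cycles}\label{sec:cycles}

We now allow cycles. What a node sends at time $t$ may depend on what it received before time $t$, and all signals are zero before time $0$. Messages arrive as streams, at an integer number of digits per time step. The known initial state removes the need to merge states, and multicast becomes exact again.

\begin{theorem}\label{thm:cycles}
Let $G$ be a network over a finite local ring, possibly with cycles. Consider connections that satisfy the cut conditions of Theorem \ref{thm:multiple}, \ref{thm:disjoint} or \ref{thm:twolevel}. The streams can be delivered at exactly the given rates, without error and with bounded delay. The relay maps are time-invariant, have finite memory, and do not depend on the maps $H_{U,V}$.
\end{theorem}
\begin{IEEEproof}
Pass to the standard form used in the relevant theorem. Use (\ref{eq:relay}) with $g=0$ and with times in $\Z$. This is causal, since $\delta(o,i)\ge1$. Define $\Phi$ and the stamps as in the proof of Lemma \ref{lem:block}.

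For each super-destination, the digits at negative times are known to be zero. The other digits on $B$ are found in order of stamps, as in Step 1 of that proof. A digit at time $t$ uses only observations at times up to $t+\Phi$. By Lemma \ref{lem:low}, the whole vector $x_t$ is known at time $t+\Phi$. This settles multiple multicast.

For disjoint demands, let $w$ be the message stream delayed by $\Phi$ steps, so that $w_t=0$ for $t<\Phi$. The source solves (\ref{eq:relay}) and (\ref{eq:observe}) for the super-destination of these demands. It sets all digits with stamps below $\Phi+\min\phi$ to zero, which satisfies their equations, and finds the others in order of stamps. The solution vanishes at negative times, and $x_t$ depends only on messages that have arrived by time $t$. If the source feeds the super-source part of this solution into the network, then by causality the network follows the solution. Each node therefore computes its part of $w$. A destination that wants all messages recovers $x_t$, and hence $w_t$, as above.
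\end{IEEEproof}

\section{Conclusions}

The exact Min-cut Max-flow theorem for acyclic ADT networks does not need a field. It holds over precisely the finite rings of prime-power characteristic, where routing of digits attains the min-cut even when linear codes fall far short. Exact multicast by block codes, in all acyclic networks, requires prime characteristic. For higher prime powers, the loss can be kept to an exponentially small fraction of the messages, and streaming codes avoid it altogether.

Our multicast constructions use long delays, and we have not determined the best exponent in Theorem \ref{thm:multicast}. We also do not know whether an exponentially small loss is always possible when the characteristic has more than one prime factor.

\end{document}
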